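# Training Fourier Multi-Component and Multi-Layer Neural Networks: Global Convergence from Almost Every Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fourier multi-component and multi-layer neural network (FMMNN) composes trainable linear combinations of frozen random sines. Experiments indicate that it is much easier to train than a fully connected sine network. We prove global convergence theorems for this model at finite width, with all blocks trained together and no restriction on the scale of the initialization. For depth two and any rank, and for rank one, any depth and generic labels, gradient flow with an arbitrarily small anchored weight decay reaches arbitrarily small loss from almost every initialization. For depth two and rank one, plain gradient flow reaches zero loss. Boundedness of the weights is proved, not assumed. For every depth and rank, we show that there are no spurious local minima and that a generic anchor removes the degenerate saddles. If the inner weights are unfrozen, plain gradient flow can fail on an open set of initializations at every width.

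**Keywords:** global convergence, low-rank structures, random sine features, Łojasiewicz inequality at infinity, degenerate saddles

## 1 Introduction

Zhang, Zhao, Zhong and Zhou (2025) introduced FMMNNs by combining sine activations with their earlier MMNN architecture (Zhang et al., 2024). They proved approximation bounds and plotted two-parameter slices of the loss. The plots suggest that freezing the weights inside the sines removes the difficult features of the landscape. They left a rigorous analysis of the optimization dynamics open.

Gradient flow can fail in three ways: it can reach a spurious local minimum, approach a degenerate saddle, or run to infinity while the loss stays positive. Kernel-regime analyses avoid all three by keeping the weights near a well-conditioned initial point. A theorem about almost every initialization has to address each of them.

We study the square loss $\mathcal L$ on $n$ samples, for networks of width $N$, rank $R$ and depth $L$. We allow a weight decay of strength $\lambda\ge0$ toward a fixed anchor. Our contributions are as follows.

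- First, for depth two and any rank, almost every trajectory converges to a point with $\mathcal L=O(\lambda^{2/3})$ once $N>n(2R+1)$ (Theorem 2.1). The proof identifies a precise match between activation and architecture: the span of frozen sines is invariant under the Laplacian.

- Next, for rank one and any depth, every trajectory of plain gradient flow is bounded and converges once $N>2n^2(n+1)$. With a small decay and a generic anchor and labels, almost every trajectory reaches $\mathcal L=O(\lambda^2)$ (Theorem 2.2). At depth two no decay is needed (Corollary 2.3).

- Then, for every depth and rank, we exclude the first two kinds of failure (Theorem 2.4). When both $R\ge2$ and $L\ge3$, we do not exclude the third.

- Finally, we show that freezing is essential (Proposition 2.6).

Section 2 states the results and reviews related work, and Section 3 concludes. Appendix A derives the theorems from three propositions, which are proved in Appendix B.

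## 2 The Trainability of FMMNNs

### 2.1 Structure and Training of FMMNNs

An FMMNN of size $(N,R,L)$, with $L\ge2$, is a composition $h_L\circ\cdots\circ h_1$ of blocks
$$h_\ell(z)=A_\ell\sin(W_\ell z+b_\ell)+c_\ell,\qquad W_\ell\in\mathbb R^{N\times d_{\ell-1}},\quad A_\ell\in\mathbb R^{d_\ell\times N},$$
where $d_0=d$, $d_1=\dots=d_{L-1}=R$ and $d_L=1$. The weights $(W_\ell,b_\ell)$ are frozen. The vector $\theta\in\mathbb R^P$ collects all the trainable parameters $(A_\ell,c_\ell)$.

Fix distinct inputs $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge2$, and labels $y\in\mathbb R^n$. Let $F(\theta)\in\mathbb R^n$ be the vector of outputs. Given an *anchor* $\theta_0\in\mathbb R^P$, put
$$\mathcal L(\theta)=\tfrac12|F(\theta)-y|^2,\qquad \langle\theta\rangle=\sqrt{1+|\theta-\theta_0|^2},\qquad J_\lambda=\mathcal L+\lambda\log\langle\theta\rangle .$$
Training is the gradient flow of $J_\lambda$:
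$$\dot\theta=-\nabla\mathcal L(\theta)-\lambda\,\frac{\theta-\theta_0}{1+|\theta-\theta_0|^2}.\tag{1}$$
The decay term has norm at most $\lambda/2$, and $\lambda=0$ gives plain gradient flow. The initialization $\theta(0)$ is chosen separately from the anchor.

"Almost every" refers to Lebesgue measure. **Results 2.1–2.5 hold for almost every choice of the frozen weights.** In particular, they hold with probability one for both the default and the scaled initialization of Zhang et al. (2025). Constants may depend on the size, data, frozen weights and anchor, but not on $\lambda$.

### 2.2 Global Convergence

**Theorem 2.1.** *Let $L=2$ and $N>n(2R+1)$. For every $y$ and $\theta_0$ there is $C$ with the following property. For every $\lambda\in(0,1]$ and almost every $\theta(0)\in\mathbb R^P$, the flow (1) converges to a point $\theta_\infty$ with*
$$\mathcal L(\theta_\infty)\le C\lambda^{2/3}.$$

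The next theorem treats arbitrary depth with the narrowest possible bottlenecks.

**Theorem 2.2.** *Let $R=1$, $L\ge2$ and $N>2n^2(n+1)$.*

1. *If $\lambda=0$, then for every $y$ and every $\theta(0)$ the flow is bounded and converges.*
2. *For almost every $(\theta_0,y)$ and every $B>0$, there are $\lambda_0,C>0$ with the following property. For every $\lambda\in(0,\lambda_0)$ and almost every $\theta(0)$ with $|\theta(0)|\le B$, the flow (1) converges to a point $\theta_\infty$ with*
$$\mathcal L(\theta_\infty)\le C\lambda^2.$$

Here $B$ is arbitrary and bounds only the starting point. Where the two theorems overlap, the decay can be removed.

**Corollary 2.3.** *Let $R=1$, $L=2$ and $N>2n^2(n+1)$. For every $y$, plain gradient flow converges to a point of zero loss from almost every initialization. If the labels are distinct, the loss eventually decays exponentially.*

### 2.3 Optimization Landscapes

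A point is *second-order stationary* if the gradient vanishes there and the Hessian is positive semidefinite.

**Theorem 2.4.** *Let $R\ge1$, $L\ge2$ and $N>n(R+1)$.*

1. *For every $y$, every local minimum of $\mathcal L$ has zero loss.*
2. *For almost every $(\theta_0,y)$ and every $B>0$, there are $\lambda_0,C>0$ such that, for $\lambda\in(0,\lambda_0)$, every second-order stationary point of $J_\lambda$ with $|\theta|\le B$ satisfies $\mathcal L(\theta)\le C\lambda^2$.*

**Corollary 2.5.** *In the setting of Theorem 2.4(2), almost every trajectory of (1) converges, and its limit satisfies $\mathcal L(\theta_\infty)\le C\lambda^2$ or $|\theta_\infty|>B$.*

*Remark.* Genericity cannot be dropped from part 2. Suppose $L\ge3$, $y\ne0$ and $\sum_ky_k=0$. Then $\theta=0$ is a critical point of $\mathcal L$ with Hessian $DF^{\mathsf T}DF\succeq0$. Decay toward $\theta_0=0$ turns this degenerate saddle into a strict local minimum for every $\lambda>0$.

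The landscape changes when the inner weights are trained. The following is a simple instance of a phenomenon found by Ding, Li and Sun (2022).

**Proposition 2.6.** *Take inputs $-1,0,1$ and labels $0,1,0$. If all weights are trained, then at every size $(N,R,L)$ there is a nonempty open set of initializations from which plain gradient flow keeps $\mathcal L\ge1/3$ forever.*

### 2.4 Related Work

The standard convergence proofs for deep networks keep the tangent kernel well conditioned near a random initialization (Jacot et al., 2018; Du et al., 2019). Liu, Zhu and Belkin (2020) develop this approach through local Polyak–Łojasiewicz inequalities. One of their examples is a composition of two scalar random Fourier feature models. Barboni, Peyré and Vialard (2022) study continuous-depth residual networks with frozen features. They prove convergence when the initial loss is small enough, and identify convergence from larger loss as an open question. Our theorems place no condition on the initial loss or kernel.

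Landscape results for networks with a wide layer include those of Nguyen and Hein (2017). The closest in spirit is by Liang, Sun and Srikant (2019). For networks with a layer of rectified quadratic units, they construct a coercive regularizer with generic coefficients such that every local minimum classifies the data correctly. We share their idea of a generic regularizer, but a theorem about the flow must also handle degenerate saddles. Wang (2026) studies general architectures beyond the kernel regime and shows that stationary points outside an exceptional set are global minimizers. Our task is to control trajectories that approach the exceptional points.

For nonlinear networks, convergence to a critical point is commonly proved under the assumption that the trajectory does not diverge (Jentzen and Riekert, 2021). For linear networks, boundedness follows from conservation laws (Chitour et al., 2018; Bah et al., 2022). We use instead a Łojasiewicz inequality weighted by $\langle\theta\rangle$; compare the inequalities at infinity of Ji and Telgarsky (2020). Its proof borrows the pullback of Beltrami coefficients from holomorphic dynamics (Sullivan, 1985). The dimension count in Proposition A.1(a) is of the kind used by Sontag (2002) and Amir et al. (2023).

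## 3 Conclusion

We have proved that sufficiently wide FMMNNs of depth two, and of rank one, can be trained from almost every initialization. For all other depths and ranks, with generic anchor and labels, large weights are the only remaining obstruction. Whether that obstruction occurs is open.

The results concern the training loss in continuous time. They give no bound on training time or test error. They also require the width to exceed the number of samples, which is not the case in the experiments of Zhang et al. (2025).

## Appendix A. Proofs of the Results in Section 2

### A.1 Notations and Standard Facts

- We write $z_k^\ell=h_\ell\circ\cdots\circ h_1(x_k)$, so that $F_k=z_k^L$ and $|z_k^\ell|\le C\langle\theta\rangle$. The residual is $r=F-y$.
- The gradient of $h_L\circ\cdots\circ h_{\ell+1}$ at $z_k^\ell$ is $p_k^\ell$, with $p_k^L=1$.
- A *variation of block $\ell$* is a vector in $\mathbb R^P$ supported on $(A_\ell,c_\ell)$. We describe it by the function it adds to $h_\ell$.
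- The Hessian of the loss is
$$\nabla^2\mathcal L(u,v)=\sum_k\big(DF_k[u]\,DF_k[v]+r_k\,D^2F_k[u,v]\big).\tag{2}$$

Since $\nabla^2\log\langle\theta\rangle\preceq\langle\theta\rangle^{-2}I$, every second-order stationary point of $J_\lambda$ satisfies
$$\nabla\mathcal L=-\mu(\theta-\theta_0),\qquad H:=\nabla^2\mathcal L+\mu I\succeq0,\tag{3}$$
with $\mu=\lambda/\langle\theta\rangle^2$.

We use four standard facts.

**(F1)** A bounded gradient trajectory of a real analytic function converges to a critical point (Łojasiewicz, 1984). The initial points whose trajectories converge to a point with a negative Hessian eigenvalue form a null set (Lee et al., 2016; for flows, Bah et al., 2022). For $\lambda>0$ the function $J_\lambda$ is coercive. Hence almost every trajectory of (1) converges to a second-order stationary point.

**(F2)** The functions $(w,b)\mapsto\sin(w\cdot x_k+b)$ are analytic and linearly independent. For $N\ge n$ and almost every $(W_1,b_1)$, the first feature matrix therefore has rank $n$. Thus any velocities $v_1,\dots,v_n$ of $z_1^1,\dots,z_n^1$ are realized by a variation of block 1 of norm at most $C\max_k|v_k|$. In particular,
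$$|r_k|\,|p_k^1|\le C|\nabla\mathcal L|.\tag{4}$$

**(F3)** Let $f(w)=\sum_{k=1}^nc_ke^{iwt_k}$ with real $t_k$, and let $E$ be a subset of positive measure of an interval $I$. Then $\sup_I|f|\le(C|I|/|E|)^{n-1}\sup_E|f|$, with $C$ absolute (Nazarov, 1993).

**(F4)** "Definable" refers to the o-minimal structure $\mathbb R_{\rm an}$, which contains semialgebraic sets and analytic functions restricted to compact boxes. We use its dimension theory, uniform finiteness, existence of one-sided limits and $C^1$ cell decomposition (van den Dries and Miller, 1996). In particular, a definable set of positive measure contains a ball.

### A.2 Ideas and Propositions

The first ingredient is interpolation by frozen features. It must remain stable as hidden points collide. Since sines are almost periodic, we must also control its cost as the points move apart.

**Proposition A.1.** *For $a\in\mathbb R^N$ and $z\in\mathbb R^R$, put $\varphi_a(z)=\sum_ja_j\sin(w_j\cdot z+b_j)$. For almost every $(w_j,b_j)_{j\le N}$, the following hold for all $Z\ge1$, all $z_1,\dots,z_n$ of norm at most $Z$, all $k$, and all $U\in C^n(\mathbb R^R)$.*

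*(a) If $N>n(R+1)$, there is $a$ with $|a|\le C_Z\|U\|_{C^n}$, $\varphi_a(z_i)=U(z_i)$ for all $i$, and $\partial_1\varphi_a(z_k)=\partial_1U(z_k)$.*

*(b) If $N>n(2R+1)$, there is $a$ with $|a|\le CZ$, $|\varphi_a(z_i)|\le C$ for all $i$, and $\partial_1\varphi_a(z_k)=1$.*

*(c) If $R=1$ and $N>2n^2(n+1)$, there is $a$ with $|a|\le CZ^{1/(2n)}\|U\|_{C^n}$ and $\varphi_a(z_i)=U(z_i)$ for all $i$.*

The second ingredient prevents escape to infinity. Although $DF$ can be singular, every Lipschitz motion of the outputs can be realized at a cost linear in the size of the weights, whatever the depth.

**Proposition A.2.** *Let $R=1$ and $N>2n^2(n+1)$. For almost every choice of frozen weights there are $\beta\in(0,1)$ and $C$ with the following property. Suppose $\theta\in\mathbb R^P$, $\delta\in(0,1]$ and $v\in\mathbb R^n$ satisfy*
$$|v_k|\le\delta,\qquad|v_j-v_k|\le|F_j(\theta)-F_k(\theta)|\qquad\text{for all }j,k.$$
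*Then $DF(\theta)[u]=v$ for some $u$ with $|u|\le C\langle\theta\rangle\delta^\beta$.*

The third ingredient removes degenerate saddles. For generic anchor and labels, a direction that breaks an identity holding at a limit point must have relatively large curvature.

**Proposition A.3.** *Fix the frozen weights and a finite set $\mathcal Q$ of analytic functions of $\theta$. For almost every $(\theta_0,y)$ the following holds. Suppose $\theta_i\to\theta_*$ satisfy (3) with $\mu_i\to0^+$ and matrices $H_i$. Then there are $\eta_i\to0$ such that, for all large $i$ and all $u$:*

*(a) if $q\in\mathcal Q$ and $q(\theta_*)=0$, then $|Dq(\theta_i)[u]|^2\le\eta_i\,H_i(u,u)/\mu_i$;*

*(b) if $F_j(\theta_*)=F_k(\theta_*)$, then $|D(F_j-F_k)(\theta_i)[u]|^2\le\eta_i\,H_i(u,u)$.*

### A.3 Detailed Proofs Based on the Propositions

**Proof of Theorem 2.1.** By (F1), it suffices to prove that
$$\mathcal L\le C\lambda^{2/3}\quad\text{at every second-order stationary point of }J_\lambda,\qquad0\le\lambda\le1.\tag{5}$$
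Write $g=h_2$ and $z_k=z_k^1$. By (3) and (4),
$$|\nabla\mathcal L|\le\lambda/\langle\theta\rangle,\qquad|r_k|\,|\nabla g(z_k)|\le C\lambda/\langle\theta\rangle.\tag{6}$$
Let $v_{k,m}$ be a bounded variation of block 1 that moves $z_k$ along the $m$-th coordinate vector and fixes the other points. By (2) and (3),
$$0\le M_k:=\sum_{m=1}^RH(v_{k,m},v_{k,m})=|\nabla g(z_k)|^2+r_k\Delta g(z_k)+O(\lambda).$$
We also have $|\Delta g|\le C\langle\theta\rangle$. Using $\min(s^2,t)\le(st)^{2/3}$ for $s,t\ge0$, together with (6), we obtain
$$r_k\Delta g(z_k)\ge-\min\big(|\nabla g(z_k)|^2,\ C|r_k|\langle\theta\rangle\big)-C\lambda\ge-C\lambda^{2/3}.\tag{7}$$

Now we use the sine activation. If $g=c+\sum_ja_j\sin(w_j\cdot z+b_j)$, then $\Delta g$ is itself a variation of block 2, with coefficients $-|w_j|^2a_j$. Its norm is at most $C\langle\theta\rangle$, so (6) gives
$$\Big|\sum_kr_k\Delta g(z_k)\Big|\le C\lambda.$$
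With (7), this bounds each summand above by $C\lambda^{2/3}$. Hence $M_k\le|\nabla g(z_k)|^2+C\lambda^{2/3}$.

Let $u$ be the variation $\varphi_a$ of block 2 given by Proposition A.1(b) with $Z=C\langle\theta\rangle$. Then
$$H(u,u)=\sum_i\varphi_a(z_i)^2+\mu|a|^2\le C,\qquad H(u,v_{k,1})=r_k+\varphi_a(z_k)\,\partial_1g(z_k).$$
The Cauchy–Schwarz inequality for $H$ gives $r_k^2\le C|\nabla g(z_k)|^2+C\lambda^{2/3}$. Multiplying by $r_k^2$ and using (6), we get $r_k^4\le C\lambda^2+C\lambda^{2/3}r_k^2$. This proves (5). ∎

**Proof of Theorem 2.4 and Corollary 2.5.** *Part 1.* Let $\theta$ be a local minimum and fix $k$. For $\ell\ge2$, Proposition A.1(a) gives a feature combination $\varphi$ that vanishes at every $z_j^{\ell-1}$ and has $\partial_1\varphi(z_k^{\ell-1})=1$. Adding $t\varphi\,p_k^\ell$ to $h_\ell$ changes no hidden value or output on the data. It adds $t|p_k^\ell|^2$ to the first coordinate of $p_k^{\ell-1}$.

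Do this for $\ell=L,\dots,2$ with suitable small $t$. We reach an arbitrarily close point with the same residual and with $p_k^1\ne0$. This point is also a local minimum, so (4) gives $r_k=0$.

*Part 2.* Let $\mathcal Q$ consist of the first coordinates of all the $p_k^\ell$. Take $(\theta_0,y)$ as in Proposition A.3, with distinct labels. If the claim fails, there are $\lambda_i\to0^+$ and second-order stationary points $\theta_i\to\theta_*$ with $\mathcal L(\theta_i)/\lambda_i^2\to\infty$. By (3), $\nabla\mathcal L(\theta_*)=0$.

Suppose $\mathcal L(\theta_*)=0$. Then the points $z_k^{L-1}(\theta_*)$ are distinct, so $DF(\theta_*)$ is onto by Proposition A.1(a). For large $i$ this gives $|r(\theta_i)|\le C|\nabla\mathcal L(\theta_i)|\le C\lambda_i$, a contradiction.

Thus $r_k(\theta_*)\ne0$ for some $k$, and $p_k^1(\theta_*)=0$ by (4). Since $p_k^L=1$, there is $\ell\ge2$ with
$$p:=p_k^\ell(\theta_*)\ne0,\qquad p_k^{\ell-1}(\theta_*)=0.$$
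Let $S=\{j:z_j^{\ell-1}(\theta_*)=z_k^{\ell-1}(\theta_*)\}$. Apply Proposition A.1(a) to an affine function times a fixed bump around $z_k^{\ell-1}(\theta_*)$. For large $i$ we obtain feature combinations $\varphi_i$ with bounded coefficients such that, at $\theta_i$,
$$\varphi_i(z_j^{\ell-1})=0\ \text{ for }j\notin S\text{ and for }j=k,\qquad\partial_1\varphi_i(z_k^{\ell-1})=1.$$
Let $u_i$ be the variation $p\varphi_i$ of block $\ell$, and put $s_i=\max_j|\varphi_i(z_j^{\ell-1})|$. Along $u_i$, each $z_j^\ell$ moves linearly with speed $O(s_i)$. Hence (2) gives
$$H_i(u_i,u_i)\le C(s_i^2+\mu_i).$$
For $j\in S$ we have $F_j(\theta_*)=F_k(\theta_*)$ and
$$D(F_j-F_k)(\theta_i)[u_i]=(|p|^2+o(1))\,\varphi_i(z_j^{\ell-1}).$$
Proposition A.3(b) yields $s_i^2=o(s_i^2+\mu_i)$. Therefore $H_i(u_i,u_i)=O(\mu_i)$.

Let $q$ be the first coordinate of $p_k^{\ell-1}$. Proposition A.3(a) now gives $Dq(\theta_i)[u_i]\to0$. But $u_i$ does not move $z_k^\ell$, so
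$$Dq(\theta_i)[u_i]=p_k^\ell(\theta_i)\cdot p\longrightarrow|p|^2\ne0.$$
This contradiction proves part 2. The corollary follows from (F1). ∎

**Proof of Theorem 2.2.** Write $\varepsilon=|\nabla\mathcal L(\theta)|$ and $\alpha=1-\beta/2<1$.

*Step 1: a Łojasiewicz inequality at infinity.* We claim that for each $E>0$ there are a finite set $\Sigma\subset\mathbb R$ and $c>0$ such that
$$\langle\theta\rangle\,\varepsilon\ge c\,\operatorname{dist}(\mathcal L(\theta),\Sigma)^\alpha\qquad\text{whenever }\mathcal L(\theta)\le E.\tag{8}$$

Fix any $F^*\in\mathbb R^n$. Suppose $0<\delta:=\|F(\theta)-F^*\|_\infty\le\delta_0$, where $\delta_0$ is small in terms of $F^*$ and $y$. Every $v$ as in Proposition A.2 satisfies
$$|r\cdot v|=|\nabla\mathcal L\cdot u|\le C\langle\theta\rangle\varepsilon\,\delta^\beta.\tag{9}$$
We apply this twice.

First choose $k$ with $|F_k-F_k^*|=\delta$. Let $T$ be the set of indices whose outputs are joined to $F_k$ by a chain of outputs with steps at most $\delta/(2n)$. For small $\delta_0$, the vector $F^*$ is constant on $T$. The numbers $F_j-F_j^*$ with $j\in T$ then have one sign and moduli in $[\delta/2,\delta]$.

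The sum $\sum_{j\in T}(F_j^*-y_j)$ lies in a fixed finite set. For small $\delta_0$ it is therefore zero or has modulus at least $(n+1)\delta_0$. In both cases $|\sum_{j\in T}r_j|\ge\delta/2$. Applying (9) to $v=\frac{\delta}{2n}\mathbf 1_T$ gives
$$\delta^2\le C\langle\theta\rangle\varepsilon\,\delta^\beta.\tag{10}$$

Next take $v=F-F^*$. If $F_j^*=F_k^*$, then $v_j-v_k=F_j-F_k$. Otherwise $|v_j-v_k|\le2\delta\le|F_j-F_k|$. So (9) applies. Since $\mathcal L-\frac12|F^*-y|^2=r\cdot v-\frac12|v|^2$, inequalities (9) and (10) give
$$\big|\mathcal L-\tfrac12|F^*-y|^2\big|\le C\langle\theta\rangle\varepsilon\,\delta^\beta\le C(\langle\theta\rangle\varepsilon)^{1/\alpha}.$$
This also holds when $\delta=0$. Finitely many of these neighborhoods cover the compact ball $\{|F-y|^2\le2E\}$ in output space. Taking $\Sigma$ to be the set of loss values at their centers proves (8).

*Step 2: plain gradient flow.* Take $E>\mathcal L(\theta(0))$ and put
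$$V(s)=\int_0^s\frac{d\sigma}{c\operatorname{dist}(\sigma,\Sigma)^\alpha},$$
which is finite because $\alpha<1$. On a nonconstant trajectory $\mathcal L$ strictly decreases, so it lies in $\Sigma$ at only finitely many times. At all other times, (8) gives
$$\frac d{dt}\big(\log\langle\theta\rangle+V(\mathcal L)\big)\le\frac{\varepsilon}{\langle\theta\rangle}-V'(\mathcal L)\,\varepsilon^2\le0.$$
The trajectory is bounded, and (F1) proves part 1.

*Step 3: a bound uniform in $\lambda$.* Take $E>\max_{|\theta|\le B}J_1(\theta)$. For $\lambda\le1$, trajectories starting in this ball keep $\mathcal L\le E$. Let $\lambda$ be so small that $c\lambda^\alpha\ge2\lambda$ and the intervals $I_\sigma=(\sigma-\lambda,\sigma+\lambda)$, $\sigma\in\Sigma$, are disjoint.

When $\mathcal L$ lies outside these intervals, (8) shows that the decay term has norm at most $\varepsilon/2$. Then $\dot{\mathcal L}\le-\varepsilon^2/2<0$ and $|\dot\theta|\le3\varepsilon/2$. Consequently $\log\langle\theta\rangle+3V(\mathcal L)$ is nonincreasing.

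Since $\mathcal L$ strictly decreases at the endpoints of each $I_\sigma$, it visits that interval at most once. During the visit $J_\lambda$ decreases and $\mathcal L$ changes by at most $2\lambda$, so $\log\langle\theta\rangle$ increases by at most $2$. Altogether,
$$\log\langle\theta(t)\rangle\le\log\langle\theta(0)\rangle+3V(E)+2|\Sigma|\qquad\text{for all }t\ge0.$$
All these trajectories stay in one ball independent of $\lambda$. Corollary 2.5, applied to that ball, proves part 2. ∎

**Proof of Corollary 2.3.** By Theorem 2.2(1) and (F1), almost every trajectory converges to a second-order stationary point of $\mathcal L$. Since $N>3n$, statement (5) with $\lambda=0$ shows that its loss is zero. If the labels are distinct, $DF$ is onto at the limit by Proposition A.1(a). Hence $\dot{\mathcal L}=-|\nabla\mathcal L|^2\le-c\mathcal L$ near it. ∎

**Proof of Proposition 2.6.** Write the network as $x\mapsto\Psi(W_1x)$, where $\Psi(t)=G(A_1\sin(t+b_1)+c_1)$ and $G=h_L\circ\cdots\circ h_2$. Choose the upper blocks so that $G(0)=1/3$ and $p=\nabla G(0)\ne0$. Let every entry of $b_1$ be $\pi/2$ and every column of $A_1$ be $-p$. Set $c_1=Np$ and $W_1=0$. All outputs are then $1/3$, the loss is $1/3$, and $\nabla^2\Psi(0)=|p|^2I$.

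For all nearby parameters, $\Psi$ is convex on a fixed ball about $0$, so $F_1-2F_2+F_3\ge0$. The squared distance from $y=(0,1,0)$ to this half-space is $2/3$. Our point is therefore a local minimum. Local minima of analytic functions are Lyapunov stable under gradient flow (Absil and Kurdyka, 2006), which proves the claim. ∎

## Appendix B. Proofs of the Propositions in Section A.2

### B.1 Proof of Proposition A.1

Write $\phi_j(z)=\sin(w_j\cdot z+b_j)$. We may fix $k$.

**Part (a).** Put $z_0=z_k$. The Kergin interpolant at $z_0,\dots,z_n$ is
$$K_zU(x)=\sum_{m=0}^n\int_{\Delta_m}D^mU\Big(\sum_{i=0}^mt_iz_i\Big)[x-z_0,\dots,x-z_{m-1}]\,dt,$$
where $\Delta_m$ is the standard simplex with total mass $1/m!$. The operator $K_z$ is a projection onto the space $\Pi_n$ of polynomials of degree at most $n$. It matches values at all nodes and gradients at repeated nodes (Kergin, 1980; Micchelli and Milman, 1980).

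Let $\mathcal E_z$ be the span of the $n$ point evaluations and $\partial_1|_{z_k}$. Let $X$ be the closure of the set of pairs $(z,\Lambda|_{\Pi_n})$ with $\Lambda\in\mathcal E_z$ of unit norm on $\Pi_n$. This set is semialgebraic, of dimension at most $nR+n$.

For $(z,\Lambda)\in X$, the analytic function $(w,b)\mapsto\Lambda\big(K_z\sin(w\cdot{}+b)\big)$ is not identically zero. Otherwise, differentiating at $w=0$ would show that $\Lambda$ annihilates $\Pi_n$. So for each point of $X$, the weights satisfying $\Lambda(K_z\phi_j)=0$ for all $j$ form a set of codimension at least $N>\dim X$. These conditions are definable on bounded regions. By dimension counting, the union of these sets over $X$ is null.

For all other weights, compactness gives $\max_j|\Lambda(K_z\phi_j)|\ge c_Z$ on $X\cap\{\max_i|z_i|\le Z\}$. Every $\Lambda\in\mathcal E_z$ satisfies $\Lambda=\Lambda K_z$, and hence
$$|\Lambda U|\le C_Z\|U\|_{C^n}\max_j|\Lambda\phi_j|.$$
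Finite-dimensional duality gives the required $a$.

**Part (b).** Fix frequencies with nonzero first coordinates, and put $\gamma=\frac12\min_j|w_j[1]|$. Draw the $b_j$ independently and uniformly modulo $2\pi$. Consider the functionals
$$\Lambda U=\partial_1U(z_k)-\sum_ic_iU(z_i),\qquad\sum_i|c_i|\le\gamma.$$
We have $\Lambda\phi_j=\operatorname{Im}\big(e^{ib_j}\Lambda e^{iw_j\cdot}\big)$ and $|\Lambda e^{iw_j\cdot}|\ge\gamma$. Thus $\Pr(|\Lambda\phi_j|\le\eta)\le C\eta$.

The numbers $\Lambda\phi_j$ are uniformly Lipschitz in $(z,c)$. These parameters have an $\eta$-net of size $C(Z/\eta)^{nR}\eta^{-n}$. With $\eta=1/Z$, the probability that some $\Lambda$ has $\max_j|\Lambda\phi_j|\le1/Z$ is at most $CZ^{n(2R+1)-N}$. The Borel–Cantelli lemma along dyadic $Z$ gives, almost surely, $\max_j|\Lambda\phi_j|\ge c/Z$ for all $Z\ge1$ and all such $\Lambda$.

Put $\Phi=(\phi_j)_j$. We have shown that $\partial_1\Phi(z_k)$ lies at distance at least $c/Z$ from the convex set $\{\sum_ic_i\Phi(z_i):\sum_i|c_i|\le\gamma\}$. Separation gives a unit vector $a$ with
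$$\partial_1\varphi_a(z_k)\ge c/Z+\gamma\max_i|\varphi_a(z_i)|.$$
Dividing $a$ by $\partial_1\varphi_a(z_k)$ proves (b).

**Part (c).** Removing repetitions and adding points, we may assume $z_1<\dots<z_n$. Cut this list into clusters at every gap longer than $1$. The Newton divided differences on the clusters are $n$ functionals $\Lambda_i$. They span the point evaluations and satisfy $|\Lambda_iU|\le\|U\|_{C^n}$. By duality, it suffices to show that
$$\max_j|\Lambda\phi_j|\ge cZ^{-1/(2n)}\qquad\text{for }\Lambda=\sum_ic_i\Lambda_i,\quad\max_i|c_i|=1.\tag{11}$$

Put $\widehat\Lambda(w)=\Lambda e^{iw\cdot}$. We first claim that $\sup_{[-1,1]}|\widehat\Lambda|\ge c(n)>0$, uniformly in the nodes. Suppose this supremum tends to zero along a sequence. Translate the nodes so that a cluster carrying a coefficient of modulus one contains $0$. Along a subsequence, the cluster pattern is fixed, the coefficients converge, and each cluster converges or goes to infinity.

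On Schwartz functions, the functionals then converge to a finitely supported distribution. It is nonzero, because the clusters stay separated and confluent Newton differences are linearly independent. Its Fourier transform is entire and vanishes on $(-1,1)$, which is impossible. This proves the claim.

Now draw the $(w_j,b_j)$ independently and uniformly from $[-M,M]^2$, where $M$ is any positive integer. By the claim and (F3), $\Pr(|\widehat\Lambda(w_j)|\le s)\le Cs^{1/(n-1)}$. Using the random phase as in (b), and choosing $s=\eta^{1-1/n}$, we get
$$\Pr(|\Lambda\phi_j|\le\eta)\le C\big(s^{1/(n-1)}+\eta/s\big)\le C\eta^{1/n}.$$

For each cluster pattern, the integral formula for divided differences shows that $\Lambda\phi_j$ is uniformly Lipschitz in $(z,c)$. These parameters have an $\eta$-net of size $CZ^n\eta^{-2n}$. With $\eta=Z^{-1/(2n)}$, the probability that some $\Lambda$ has $\max_j|\Lambda\phi_j|\le\eta$ is at most
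$$CZ^n\eta^{N/n-2n}=CZ^{\,n+1-N/(2n^2)}.$$
The exponent is negative. The Borel–Cantelli lemma along dyadic $Z$ proves (11). ∎

### B.2 Proof of Proposition A.2

We pass the desired motion backward through the blocks, using a class of vector fields that is stable under this operation.

Call $v\in\mathbb R^n$ *$\delta$-admissible at* $t\in\mathbb R^n$ if there is a continuous $\xi:\mathbb C\to\mathbb C$ with
$$\xi(t_k)=v_k,\qquad\|\xi\|_\infty\le\delta,\qquad\|\bar\partial\xi\|_\infty\le1.$$
The derivative is taken in the sense of distributions. Put $\nu=1/(2n)$ and $\kappa=\nu^2$.

**Lemma B.1.** *Let $B\ge1$, and let $h\in C^{2n}(\mathbb R)$ satisfy $|h^{(m)}|\le B$ for $1\le m\le2n$. Let $v$ be $\delta$-admissible at $(h(t_k))_k$, with $0<\delta\le1$. Then*
$$v_k=U(t_k)+h'(t_k)\,\tilde v_k\qquad(k=1,\dots,n),$$
*where $\|U\|_{C^n}\le CB^{1-\nu}\delta^\kappa$ and $\tilde v/C$ is $\delta^\kappa$-admissible at $t$. The constant depends only on $n$.*

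*Proof.* Cut the points $t_k$ into clusters at every gap longer than $1$. We first treat one cluster, translated so that it contains $0$. Let $\mathbb D$ be the complex disc of radius $n+1$ about $0$.

Let $Q$ be the Hermite polynomial, of degree less than $2n$, that matches $h$ and $h'$ on the cluster. Put $p=\sup_{\mathbb D}|Q-Q(0)|$. Newton's formula gives $p\le CB$. If $p=0$, then $v$ is constant on the cluster, and we take $U$ to be that constant and $\tilde\xi=0$. Otherwise put
$$s=\min(\delta,\ p\,\delta^\nu).$$

*Step 1: removing a smooth part.* If $s=\delta$, set $\xi_0=0$. Otherwise set $\xi_0=\xi*\psi_s$, where $\psi_s$ is a radial mollifier supported in $|w|\le s$. In the latter case,
$$\xi-\xi_0=(\bar\partial\xi)*k_s,\qquad k_s(w)=\frac1{\pi w}\int_{|\zeta|>|w|}\psi_s,\qquad\|k_s\|_{L^1}\le2s.$$
The derivatives of $\xi_0$ of order $m$ are $O(\delta s^{-m})$, and those of $Q$ on $\mathbb D$ are $O(p)$. In both cases we therefore have
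$$|\xi-\xi_0|\le2s,\qquad|\bar\partial(\xi-\xi_0)|\le2,\qquad\|\xi_0\circ Q\|_{C^n([-n,n])}\le C\delta^{1-n\nu}=C\delta^{1/2}.$$
Multiply $\xi-\xi_0$ by $\max\big(0,\,1-s^{-1}\min_k|w-Q(t_k)|\big)$, and call the result $\xi_1$. Then $|\xi_1|\le2s$, $|\bar\partial\xi_1|\le C$, and $v_k=(\xi_0+\xi_1)(Q(t_k))$.

*Step 2: pulling back.* Define
$$\tau=\mathbf 1_{\mathbb D}\cdot\big((\bar\partial\xi_1)\circ Q\big)\,\frac{\overline{Q'}}{Q'},\qquad\tilde\xi=\tau*\frac1{\pi z}.$$
The function $\tau$ is bounded by $C$. It is supported where $|Q-Q(t_k)|\le s$ for some $k$.

The polynomial $Q-Q(t_k)$ has supremum at least $p/2$ on $\mathbb D$. Factoring it gives
$$|Q(z)-Q(t_k)|\ge c\,p\,\min\big(1,\operatorname{dist}(z,\text{its roots})\big)^{2n}\qquad(z\in\mathbb D).$$
Hence the support of $\tau$ has area at most $C(s/p)^{2\nu}$. The integral of $1/|z|$ over a set of area $A$ is at most $C\sqrt A$. So $\tilde\xi$ is continuous and satisfies
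$$\bar\partial\tilde\xi=\tau,\qquad|\tilde\xi|\le C(s/p)^\nu\le C\delta^\kappa.$$

*Step 3: the remainder is holomorphic.* Put $f=\xi_1\circ Q-Q'\tilde\xi$. By the chain rule, $\bar\partial f=0$ on $\mathbb D$ away from the finitely many zeros of $Q'$. Since $f$ is continuous, it is holomorphic on $\mathbb D$. As $s\le p$,
$$|f|\le2s+Cp(s/p)^\nu\le Cp^{1-\nu}s^\nu\le CB^{1-\nu}\delta^\nu.$$
Cauchy's estimates give the same bound in $C^n([-n,n])$. The function $U=\xi_0\circ Q+f$ thus has the required norm there, and
$$v_k=U(t_k)+h'(t_k)\,\tilde\xi(t_k).$$

*Step 4: gluing.* Replace $U$ by its real part and $\tilde\xi(z)$ by $\frac12\big(\tilde\xi(z)+\overline{\tilde\xi(\bar z)}\big)$. This preserves the identity and the bounds. Multiply both by a smooth cutoff that equals $1$ on the convex hull of the cluster and is supported within distance $1/3$ of it. The supports for different clusters are disjoint. Summing over clusters and setting $\tilde v_k=\tilde\xi(t_k)$ proves the lemma. ∎

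*Proof of Proposition A.2.* We show by induction on $\ell$ that every $v$ that is $\delta$-admissible at $z^\ell$ equals $Dz^\ell[u]$ for some $u$ supported on the first $\ell$ blocks, with
$$|u|\le C\langle\theta\rangle\,\delta^{\kappa^{\ell-1}}.$$
For $\ell=1$ this follows from (F2).

For $\ell\ge2$, apply Lemma B.1 with $h=h_\ell$, $t=z^{\ell-1}$ and $B=C\langle\theta\rangle$. The induction hypothesis realizes $\tilde v$ in the lower blocks. Proposition A.1(c) realizes the values $U(t_k)$ by a variation of block $\ell$ of norm at most
$$C\langle\theta\rangle^{\nu}\cdot\langle\theta\rangle^{1-\nu}\delta^\kappa=C\langle\theta\rangle\,\delta^\kappa.$$
By the chain rule, the sum of these two variations realizes $v$.

Finally, a vector $v$ as in the proposition has the form $v_k=\chi(F_k)$ for a $1$-Lipschitz function $\chi:\mathbb R\to[-\delta,\delta]$. The field $\xi(w)=\chi(\operatorname{Re}w)$ shows that $v$ is $\delta$-admissible at $F$. Take $\beta=\kappa^{L-1}$. ∎

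### B.3 Proof of Proposition A.3

Write $\omega=(\theta_0,y)$. It suffices to treat limits $\theta_*$ in a fixed open ball, since countably many balls cover $\mathbb R^P$. With $\theta$ restricted to this ball, all the sets and maps below are definable.

*Step 1: branches of critical points.* The first equation in (3) reads $\theta_0=\theta+\nabla\mathcal L(\theta)/\mu$. By Sard's theorem, for each $(y,\mu)$ and almost every $\theta_0$, the matrix $H$ is invertible at every solution. The solutions are then isolated, so their number in the ball is uniformly bounded.

Order them lexicographically and apply $C^1$ cell decomposition. Near almost every $\omega$, and for small $\mu>0$, the solutions form finitely many definable $C^1$ branches $\theta(\omega,\mu)$. Differentiating the equation gives
$$\partial_{\theta_0}\theta=\mu H^{-1},\qquad\partial_y\theta=H^{-1}DF^{\mathsf T}.\tag{12}$$
Each branch is bounded, so it has a limit $\pi(\omega)$ as $\mu\to0^+$. The map $\pi$ is definable, hence $C^1$ near almost every $\omega$.

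*Step 2: convergence of derivatives.* We claim that $\partial_\omega\theta(\omega,\mu)\to D\pi(\omega)$ for almost every $\omega$. Let $g(\omega,\mu)$ be one entry of the first matrix and $g_0(\omega)$ the corresponding entry of the second. By o-minimality, $g$ has a limit in $[-\infty,\infty]$ as $\mu\to0^+$.

Suppose this limit exceeds $g_0$ on a set of positive measure. Then for some rationals $c$ and $\mu_1>0$, the definable set
$$\{\omega:\ g_0(\omega)<c<g(\omega,\mu)\text{ for all }\mu\in(0,\mu_1)\}$$
has positive measure, so it contains a ball. Shrinking the ball and $\mu_1$, we may assume that both maps are $C^1$ there. Integrating along a coordinate segment and letting $\mu\to0$ contradicts $\theta(\cdot,\mu)\to\pi$. The opposite inequality is excluded in the same way.

*Step 3: conclusion.* The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Apply this to $q\circ\pi$, where $q$ ranges over $\mathcal Q$ and the differences $F_j-F_k$. Fix $\omega$ outside all the null sets found so far.

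For large $i$, the point $\theta_i$ lies on one of the finitely many branches with limit $\theta_*$, and $H_i\succ0$. If $q(\theta_*)=0$, then (12) and Step 2 give
$$\nabla q(\theta_i)^{\mathsf T}\mu_iH_i^{-1}\to0,\qquad\nabla q(\theta_i)^{\mathsf T}H_i^{-1}DF(\theta_i)^{\mathsf T}\to0.\tag{13}$$
By the Cauchy–Schwarz inequality,
$$|Dq(\theta_i)[u]|^2\le\big(\nabla q^{\mathsf T}H_i^{-1}\nabla q\big)\,H_i(u,u).$$
The first limit in (13) shows that the factor in parentheses is $o(1/\mu_i)$, which proves (a). For $q=F_j-F_k$ we have $\nabla q=DF^{\mathsf T}(e_j-e_k)$. The second limit then shows that the factor is $o(1)$, which proves (b). ∎
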